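\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,bm}

\newcommand{\mf}{\mathbf}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A short proof of dynamic consensus with prescribed convergence time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the modulated dynamic consensus protocol of Aldana-López, Gómez-Gutiérrez, Aragüés and Sagüés. It lets agents on a fixed connected undirected graph recover the average of their signals, and its first $m$ derivatives, by a prescribed deadline. The result assumes zero initial states, known bounds on the signal disagreements and their derivatives, and gains for which the unmodulated protocol converges. We give a short self-contained proof for every order and all such gains, including the hard part, which is that such gains exist. A change of variables reduces finite-time convergence to boundedness, and boundedness follows by induction from one differential inequality. The gains we construct are explicit but very conservative. The associated multi-leader observer follows when its tuning has a margin of a factor two, and we show that some margin is needed.
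\end{abstract}

\begin{keywords}
Distributed control; Dynamic consensus; High-order sliding modes; Prescribed-time convergence
\end{keywords}

\section{Introduction}

In dynamic consensus, each agent of a network holds a time-varying signal and must track the average of all of them while talking only to its neighbors. One application is multi-leader formation tracking, where followers arrange themselves around the geometric center of several leaders. Their controllers need this center and its derivatives, preferably from a known instant onwards.

A solution was given in \cite{source}. The signals are multiplied by a function that rises from zero to one by the deadline, and are then fed to the sliding-mode protocol EDCHO \cite{edcho}. The network thus starts with zero error, and \cite[Theorem 1]{source} amounts to saying that the error stays at zero. The protocol is discontinuous, so the usual uniqueness theorem does not give this. The proof in \cite{source} relies instead on the convergence theorem of \cite{edcho}, where almost all of the difficulty lies.

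We know of two proofs of that theorem for arbitrary order. The original one \cite{edcho} treats trees through Levant's differentiator \cite{levant} and reaches other graphs by switching and averaging. The recent one \cite{ahc} extends the Lyapunov approach of \cite{cruz} to networks. It assembles a homogeneous Lyapunov function from convex conjugates and then selects the gains recursively.

Here we show that much less is needed. For any $T>0$, we divide the errors by suitable powers of $T-t$. If the quotients merely stay \emph{bounded}, the errors vanish at $T$. Boundedness can be proved with crude estimates on a single ball, so no Lyapunov function for the whole system has to be built. This gives \cite[Theorem 1]{source} under its original assumptions, together with the existence of the gains it requires. Apart from calculus, we use only the existence of Filippov solutions \cite{filippov}. We also recover the observer of \cite[Theorem 2]{source}, after correcting its tuning by a factor two. Section \ref{sec:comparison} identifies the ingredients shared with earlier work.

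\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean product and norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms, and $\mf{1}$ for the vector of ones. For $\alpha>0$, $\sgn{x}{\alpha}:=|x|^\alpha\text{sign}(x)$. Moreover, $\sgn{x}{0}:=\text{sign}(x)$, with $\sgn{0}{0}=[-1,1]$ in differential inclusions. Both act on vectors entrywise.

\section{Problem statement}
\label{sec:problem}

Fix an integer $m\geq 0$. The agents $i\in\{1,\dots,\N\}$, $\N\geq 2$, are the nodes of a fixed connected undirected graph $\mathcal{G}$, with adjacency entries $a_{ij}\in\{0,1\}$ and oriented incidence matrix $D$. A \emph{signal} is an $(m+1)$-times differentiable function on $[0,\infty)$. Agent $i$ holds a scalar signal $s_i$, and $\bar{s}:=\frac{1}{\N}\sum_i s_i$. Given a deadline $T_c>0$, it must produce outputs such that
\begin{equation}
\label{eq:goal}
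y_{i,\mu}(t)=\bar{s}^{(\mu)}(t),\quad \forall t\geq T_c,\ \forall\mu\in\{0,\dots,m\}.
\end{equation}

\begin{assumption}
\label{as:signals}
There are known $L_0,\dots,L_{m+1}\geq 0$, not all zero, with $|\bar{s}^{(\mu)}-s_i^{(\mu)}|\leq L_\mu$ on $[0,T_c]$ for all $i$ and $0\leq\mu\leq m+1$. For $\mu=m+1$ the bound holds on $[0,\infty)$.
\end{assumption}

\section{Modulated Dynamic Consensus}
\label{sec:protocol}

\begin{definition}
\label{def:modulating}
A modulating function is a $\kappa\in\mathcal{C}^{m+1}[0,\infty)$ which equals $1$ on $[1,\infty)$ and has $\kappa^{(\mu)}(0)=0$ for $0\leq\mu\leq m$. We set $K_\mu:=\sup_{[0,1]}|\kappa^{(\mu)}|$.
\end{definition}

With $\sigma_i(t):=\kappa(t/T_c)s_i(t)$, the protocol of \cite{source} reads
\begin{equation}
\label{eq:protocol}
\begin{aligned}
\dot{x}_{i,\mu}&=\theta^{\frac{\mu+1}{m+1}}k_\mu\textstyle\sum_{j}a_{ij}\sgn{y_{i,0}-y_{j,0}}{\frac{m-\mu}{m+1}}+x_{i,\mu+1},\\
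y_{i,\mu}&=\sigma_i^{(\mu)}-x_{i,\mu},
\end{aligned}
\end{equation}
for $0\leq\mu\leq m$, where $x_{i,m+1}:=0$. Solutions are taken in the sense of Filippov. They exist and extend to all $t\geq0$, since the right-hand side is measurable and grows at most linearly in the state, locally uniformly in time \cite[\S 7]{filippov}.

EDCHO is \eqref{eq:protocol} with $\theta=1$ and arbitrary signals $\sigma_i$, whose average we denote by $\bar\sigma$. In \cite{source}, the gains are those that make EDCHO converge, in the following sense with $L=1$.

\begin{definition}
\label{def:admissible}
Gains $k_0,\dots,k_m>0$ are $L$-admissible if every solution of EDCHO with $\sum_i x_{i,\mu}(0)=0$ for all $\mu$, and $|\bar\sigma^{(m+1)}-\sigma_i^{(m+1)}|\leq L$ for all $i$ and $t$, satisfies $y_{i,\mu}(t)=\bar\sigma^{(\mu)}(t)$ for all $i,\mu$ and all large enough $t$.
\end{definition}

To construct such gains, fix
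\begin{equation}
\label{eq:MR}
M\geq 4(m+1)\N^2,\qquad R:=M^{15^{m+1}}.
\end{equation}
Let $\lambda_\mu:=k_\mu/k_{\mu-1}$ for $0\leq\mu\leq m$, with $k_{-1}:=1$, and let $\lambda_{m+1}:=1$. We ask that these ratios be well separated:
\begin{equation}
\label{eq:ratios}
\lambda_\mu\geq R\lambda_{\mu+1},\quad 0\leq\mu\leq m.
\end{equation}
For example, $k_\mu=R^{(\mu+1)(2m+2-\mu)/2}$ satisfies \eqref{eq:ratios}.

\begin{theorem}
\label{th:main}
In the setting of Section \ref{sec:problem}:

(a) Gains satisfying \eqref{eq:ratios} are $2$-admissible, and hence $1$-admissible.

(b) Take any $1$-admissible gains, a modulating function $\kappa$ and $T_c\geq T_{\min}>0$. Suppose that Assumption \ref{as:signals} holds and set
\begin{equation}
\label{eq:theta}
\theta=\sum_{\nu=0}^{m+1}\binom{m+1}{\nu}\frac{K_{m+1-\nu}L_\nu}{T_{\min}^{m+1-\nu}}.
\end{equation}
Then every solution of \eqref{eq:protocol} with all $x_{i,\mu}(0)=0$ satisfies \eqref{eq:goal} at every agent.
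\end{theorem}
\begin{proof}
See Appendices \ref{ap:error}--\ref{ap:main}.
\end{proof}

Part (b) is \cite[Theorem 1]{source}. Part (a) replaces the result imported there from \cite{edcho}.

\begin{remark}
Condition \eqref{eq:ratios} needs only $m$ and an upper bound on $\N$. However, $R$ was chosen to keep the arithmetic short and is far too large for implementation. Smaller gains are covered by part (b) whenever they are $1$-admissible. We do not certify any particular numerical tuning.
\end{remark}

\section{Multi-leader formation tracking}
\label{sec:observer}

Suppose that $\N_{\mathsf{L}}\geq1$ agents are leaders, with $(m+1)$-times differentiable positions $\mf{p}_i(t)\in\mathbb{R}^3$ and geometric center $\bar{\mf{p}}(t)$. Set $(\mf{s}_i,\ell_i)=(\mf{p}_i,1)$ for leaders and $(\mf{s}_i,\ell_i)=(0,0)$ for followers. The Modulated Distributed Virtual Observer (MDVO) of \cite{source} runs four copies of \eqref{eq:protocol} from zero initial states, with common gains and a common $\kappa$. Three position blocks process the entries of $\mf{s}_i$ and return $\mf{y}_{i,\mu}\in\mathbb{R}^3$. A label block processes $\ell_i$ with $\theta=K_{m+1}/T_{\min}^{m+1}$ and returns $l_{i,\mu}$. Given $\N_{\max}\geq\N$, the estimates are
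\[
\hat{\mf{p}}_{i,\mu}:=\frac{\mf{y}_{i,\mu}}{\max(l_{i,0},1/\N_{\max})}.
\]

\begin{assumption}
\label{as:motion}
There are known $L_0,\dots,L_{m+1}>0$ such that each leader has $\|\mf{p}_i^{(\mu)}\|_\infty\leq L_\mu$ on $[0,T_c]$ for $0\leq\mu\leq m+1$. For $\mu=m+1$ the bound holds on $[0,\infty)$.
\end{assumption}

\begin{theorem}
\label{th:observer}
Suppose that Assumption \ref{as:motion} holds, that $T_c\geq T_{\min}>0$, and that either

(i) the gains are $2$-admissible, for instance as in \eqref{eq:ratios}, and the position blocks use $\theta$ from \eqref{eq:theta}; or

(ii) the gains are $1$-admissible and the position blocks use twice that value.

Then $\hat{\mf{p}}_{i,\mu}(t)=\bar{\mf{p}}^{(\mu)}(t)$ for all $t\geq T_c$, all $i$ and $0\leq\mu\leq m$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:observer}.
\end{proof}

\begin{remark}
The statement in \cite[Theorem 2]{source} has no factor two. However, Assumption \ref{as:motion} bounds the positions rather than their deviations from the average. Appendix \ref{ap:example} shows that, without a margin, the conclusion fails for some $1$-admissible gains.
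\end{remark}

\section{Comparison with related works}
\label{sec:comparison}

The protocol, the observer and the Leibniz bound behind \eqref{eq:theta} are due to \cite{source}. The convergence proof in \cite{edcho}, on which \cite{source} depends, starts from robustness properties of the differentiator of \cite{levant} and derives a contraction property on trees. It then inducts on the number of independent cycles, using an averaging theorem for differential inclusions, and finally iterates the contraction. None of these steps appears here, and the graph enters only through the elementary inequality \eqref{eq:poincare} and the bound $\N$ on its degrees.

The closest work is \cite{ahc}. The normalization by gain ratios is found there and, for scalar systems, in \cite{cruz}. Our function $B$ in \eqref{eq:B} is a Bregman divergence \cite{bregman}, which for $\mu\geq1$ equals the Fenchel--Young gap $V_\mu$ of \cite[Eq. (24)]{ahc}. The difference lies in what must be proved about these quantities. In \cite{ahc}, the conjugate potentials must be shown to be twice continuously differentiable. The gaps are then combined into a homogeneous Lyapunov function, and the gains are selected recursively to make it decrease at every nonzero state. Here there are no conjugates or second derivatives, the gaps are never combined, and the gains are fixed in advance. Each gap only has to stay below a threshold, so every cross term can be bounded by a constant. The same estimate serves all levels, including the discontinuous one. In return for its extra work, \cite{ahc} covers a wider class of systems and provides a Lyapunov function and a numerical tuning procedure, which we do not.

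Scaling the state by powers of $T-t$ is a design tool in prescribed-time control \cite{song}, and with logarithmic time it gives the similarity variables of blow-up analysis \cite{giga}. A time reparameterization also appears in \cite{ahc}, where it carries stability over to a damped protocol. We use the scaling only in the analysis, to turn convergence into boundedness. Finally, closed-form conditions on successive gain ratios, of the same type as \eqref{eq:ratios} and with far better constants, were obtained by Seeber for the scalar differentiator; see \cite[Theorem 3.8]{seeber}.

\section{Conclusion}
The prescribed-time consensus theorem of \cite{source} was proved from first principles, together with the existence of its gains. The argument rests on one boundedness lemma in rescaled coordinates. Whether the same route can give gains of practical size is left open.

\appendix

\subsection{The EDCHO error system}
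\label{ap:error}

Let $\Hs:=\{\mf{u}\in\mathbb{R}^\N:\mf{1}^T\mf{u}=0\}$, which contains the range of $D$. For $\mf{u}\in\Hs$, the Cauchy--Schwarz inequality along a path gives $\|\mf{u}\|_\infty\leq\max_i u_i-\min_i u_i\leq\sqrt{\N}\|D^T\mf{u}\|$. Hence
\begin{equation}
\label{eq:poincare}
\|\mf{u}\|\leq\N\|D^T\mf{u}\|,\quad\forall\mf{u}\in\Hs.
\end{equation}
Set $r_\mu:=1-\frac{\mu}{m+1}$, $g_0(\mf{u}):=\mf{u}$ and
\[
g_\mu(\mf{u}):=D\sgn{D^T\mf{u}}{r_\mu},\quad 1\leq\mu\leq m+1,
\]
so that $g_\mu(c\mf{u})=c^{r_\mu}g_\mu(\mf{u})$ for $c>0$. The set-valued map $g_{m+1}$ is the Filippov regularization of the sum of signs in \eqref{eq:protocol}. For $\mu\leq m$ we have $g_\mu=\nabla\Phi_\mu$, where $\Phi_0(\mf{u}):=\|\mf{u}\|^2/2$ and, for $\mu\geq1$,
\[
\Phi_\mu(\mf{u}):=\frac{1}{1+r_\mu}\sum_{i<j}a_{ij}|u_i-u_j|^{1+r_\mu}.
\]

Stack the variables of \eqref{eq:protocol} over the agents as $\mf{x}_\mu,\mf{y}_\mu,\bm{\sigma}$. If all $\mf{x}_\mu(0)\in\Hs$, they stay in $\Hs$, because $\mf{1}^T\dot{\mf{x}}_\mu=\mf{1}^T\mf{x}_{\mu+1}$. Thus
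\[
\mf{e}_\mu:=\frac{\mf{y}_\mu-\bar\sigma^{(\mu)}\mf{1}}{\theta},\qquad
\mf{d}:=\frac{(\bm{\sigma}-\bar\sigma\mf{1})^{(m+1)}}{\theta}
\]
take values in $\Hs$. For bounded $\mf{d}$, the errors are locally absolutely continuous and satisfy, almost everywhere,
\begin{equation}
\label{eq:error}
\begin{aligned}
\dot{\mf{e}}_\mu&=\mf{e}_{\mu+1}-k_\mu g_{\mu+1}(\mf{e}_0),\quad 0\leq\mu<m,\\
\dot{\mf{e}}_m&\in\mf{d}-k_m g_{m+1}(\mf{e}_0).
\end{aligned}
\end{equation}
Call $\mf{d}$ an \emph{input} if $\mf{d}=\bm{\sigma}^{(m+1)}$ for some $\Hs$-valued signal $\bm{\sigma}$. Conversely to the above, a solution $\mf{e}=(\mf{e}_0,\dots,\mf{e}_m)\in\Hs^{m+1}$ of \eqref{eq:error} with such an input gives the EDCHO solution $\mf{x}_\mu=\bm{\sigma}^{(\mu)}-\mf{e}_\mu$. So the gains are $L$-admissible exactly when every solution of \eqref{eq:error} with an input $\|\mf{d}\|_\infty\leq L$ is eventually zero.

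\begin{lemma}
\label{le:maps}
For $0\leq\mu\leq m$, the map $g_\mu$ is a homeomorphism of $\Hs$. For $\mf{u},\mf{v}$ in the closed unit ball of $\Hs$,
\begin{gather}
\|g_\mu(\mf{u})\|\leq\tfrac{M}{2(m+1)},\label{eq:size}\\
\ip{g_\mu(\mf{u})-g_\mu(\mf{v})}{\mf{u}-\mf{v}}\geq\tfrac{2}{M}\|\mf{u}-\mf{v}\|^2.\label{eq:mono}
\end{gather}
\end{lemma}
\begin{proof}
The case $\mu=0$ is clear, so let $\mu\geq1$. The entries of $D^T\mf{u}$ and $D^T\mf{v}$ lie in $[-2,2]$, where $\sgn{\cdot}{r_\mu}$ is bounded by $2$ and has slope at least $\frac{1}{2(m+1)}$. Hence $\|g_\mu(\mf{u})\|\leq2\N^{3/2}$, and the product in \eqref{eq:mono} is at least $\frac{1}{2(m+1)}\|D^T(\mf{u}-\mf{v})\|^2$. Both bounds now follow from \eqref{eq:MR} and \eqref{eq:poincare}.

For $\mf{z}\in\Hs$, the function $\Phi_\mu(\mf{u})-\ip{\mf{z}}{\mf{u}}$ is strictly convex on $\Hs$ and tends to infinity with $\|\mf{u}\|$. It has exactly one critical point, so $g_\mu$ is a continuous bijection. By \eqref{eq:mono} with $\mf{v}=0$ and scaling, $\|g_\mu(\mf{u})\|\geq\frac{2}{M}\|\mf{u}\|^{r_\mu}$ on $\Hs$. Thus $g_\mu$ is proper, and its inverse is continuous.
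\end{proof}

\subsection{Boundedness in rescaled coordinates}
\label{ap:bounded}

Given a solution of \eqref{eq:error} and any $T>0$, define for $\tau\geq0$
\begin{equation}
\label{eq:scaling}
\mf{z}_\mu(\tau):=\frac{\mf{e}_\mu(t)}{k_{\mu-1}(T-t)^{m+1-\mu}},\quad t=T-T\exp(-\tau).
\end{equation}
Let a prime denote $\text{d}/\text{d}\tau$. Since $t'=T-t$ and $g_{\mu+1}(\mf{e}_0)=(T-t)^{m-\mu}g_{\mu+1}(\mf{z}_0)$, system \eqref{eq:error} becomes
\begin{equation}
\label{eq:z}
\mf{z}_\mu'=\lambda_\mu\mf{f}_\mu+(m+1-\mu)\mf{z}_\mu,
\end{equation}
where $\mf{f}_\mu=\mf{z}_{\mu+1}-g_{\mu+1}(\mf{z}_0)$ for $\mu<m$, and $\mf{f}_m\in\mf{d}/k_m-g_{m+1}(\mf{z}_0)$. Finally, put
\[
\mf{w}_\mu:=g_\mu^{-1}(\mf{z}_\mu)\ \text{ for }0\leq\mu\leq m,\qquad\mf{w}_{m+1}:=0.
\]
The idea of the next lemma is that, if $\mf{w}_\mu$ stays close to $\mf{w}_0$, the $\mu$-th equation keeps $\mf{w}_{\mu+1}$ close to $\mf{w}_0$ as well. Since $\mf{w}_{m+1}=0$, all of them must then be small.

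\begin{lemma}
\label{le:bounded}
Assume \eqref{eq:ratios} and $\|\mf{d}\|_\infty\leq2$. If $\|\mf{w}_\mu(0)\|\leq1/R$ for all $\mu$, then $\|\mf{w}_\mu(\tau)\|<1$ for all $\mu$ and $\tau\geq0$.
\end{lemma}
\begin{proof}
Otherwise, let $\tau_*$ be the first time at which $\max_\mu\|\mf{w}_\mu\|=1$. We work on $[0,\tau_*]$, where the bounds of Lemma \ref{le:maps} apply. We will show that, for $0\leq\mu\leq m+1$,
\begin{equation}
\label{eq:claim}
\delta_\mu:=\|\mf{w}_\mu-\mf{w}_0\|\leq h_\mu:=M^{-15^{m+1-\mu}}.
\end{equation}
This gives $\|\mf{w}_\mu\|\leq\delta_\mu+\delta_{m+1}\leq2/M<1$, a contradiction.

\emph{Step 1: the right-hand side.} For $0\leq\mu\leq m$,
\begin{equation}
\label{eq:f}
\|\mf{f}_\mu\|\leq M,\qquad\ip{\mf{f}_\mu}{\mf{w}_0-\mf{w}_{\mu+1}}\leq-\tfrac{2}{M}\delta_{\mu+1}^2.
\end{equation}
For $\mu<m$ this is Lemma \ref{le:maps}, since $\mf{f}_\mu=g_{\mu+1}(\mf{w}_{\mu+1})-g_{\mu+1}(\mf{w}_0)$. For $\mu=m$, note that $k_m=\lambda_0\cdots\lambda_m\geq M$, so $\|\mf{d}\|/k_m\leq\frac{1}{2\N}$. Then $\|\mf{f}_m\|\leq1+\N^{3/2}\leq M$ and, by \eqref{eq:poincare},
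\[
\ip{\mf{f}_m}{\mf{w}_0}\leq\frac{\|\mf{w}_0\|}{2\N}-\|D^T\mf{w}_0\|_1\leq-\frac{\|\mf{w}_0\|}{2\N}.
\]
This implies \eqref{eq:f}, because $\delta_{m+1}=\|\mf{w}_0\|\leq1$.

By \eqref{eq:size}, the last term of \eqref{eq:z} has norm at most $M/2$, so $\|\mf{z}_\mu'\|\leq2M\lambda_\mu$. By \eqref{eq:mono}, increments of $\mf{w}_\mu$ are at most $M/2$ times those of $\mf{z}_\mu$ in norm. Hence $\mf{w}_\mu$ is Lipschitz with $\|\mf{w}_\mu'\|\leq M^2\lambda_\mu$. This also holds trivially for $\mu=m+1$.

\emph{Step 2: one differential inequality.} Fix $\mu\leq m$, write $\mf{v}:=\mf{w}_{\mu+1}-\mf{w}_\mu$, and let
\begin{equation}
\label{eq:B}
\begin{aligned}
B&:=\Phi_\mu(\mf{w}_{\mu+1})-\Phi_\mu(\mf{w}_\mu)-\ip{\mf{z}_\mu}{\mf{v}}\\
&\phantom{:}=\int_0^1\ip{g_\mu(\mf{w}_\mu+c\mf{v})-g_\mu(\mf{w}_\mu)}{\mf{v}}\,\text{d}c.
\end{aligned}
\end{equation}
Applying Lemma \ref{le:maps} under the integral gives
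\begin{equation}
\label{eq:sandwich}
\|\mf{v}\|^2/M\leq B\leq M\|\mf{v}\|.
\end{equation}
The function $B$ is Lipschitz in $\tau$. In its derivative the terms in $\mf{w}_\mu'$ cancel, leaving, almost everywhere,
\[
B'=\ip{g_\mu(\mf{w}_{\mu+1})-\mf{z}_\mu}{\mf{w}_{\mu+1}'}-\ip{\mf{z}_\mu'}{\mf{v}}.
\]
The first product is at most $M^3\lambda_{\mu+1}$. In the second, the last term of \eqref{eq:z} contributes at most $M$, as $\|\mf{v}\|\leq2$. By \eqref{eq:ratios}, these two add up to at most $2M^3\lambda_\mu/R$. For the remaining term $-\lambda_\mu\ip{\mf{f}_\mu}{\mf{v}}$, split $-\mf{v}=(\mf{w}_0-\mf{w}_{\mu+1})+(\mf{w}_\mu-\mf{w}_0)$ and use \eqref{eq:f}. Altogether,
\begin{equation}
\label{eq:key}
\frac{B'}{\lambda_\mu}\leq-\frac{2}{M}\delta_{\mu+1}^2+M\delta_\mu+\frac{2M^3}{R}.
\end{equation}

\emph{Step 3: induction.} Since $\delta_0=0$, \eqref{eq:claim} holds for $\mu=0$. Assume it for some $\mu\leq m$ and write $h:=h_{\mu+1}$. Then
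\[
16\leq M\leq1/h,\qquad\delta_\mu\leq h^{15},\qquad1/R\leq h^{15}.
\]
Wherever $B>h^4$, \eqref{eq:sandwich} gives $\|\mf{v}\|>h^5$, so $\delta_{\mu+1}\geq h^5-h^{15}\geq h^5/\sqrt{2}$. At almost all such times, \eqref{eq:key} yields
\[
B'/\lambda_\mu\leq-h^{11}+h^{14}+2h^{12}<0.
\]
As $B(0)\leq2M/R\leq h^4$, it follows that $B\leq h^4$ on all of $[0,\tau_*]$. By \eqref{eq:sandwich}, $\|\mf{v}\|\leq h^{3/2}$, and so $\delta_{\mu+1}\leq h^{3/2}+h^{15}\leq h$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{ap:main}

(a) Take a solution of \eqref{eq:error} with $\|\mf{d}\|_\infty\leq2$. In \eqref{eq:scaling},
\[
\mf{w}_\mu(0)=T^{-(m+1)}g_\mu^{-1}\big(\mf{e}_\mu(0)/k_{\mu-1}\big),
\]
so Lemma \ref{le:bounded} applies for every large enough $T$. For each such $T$, \eqref{eq:size} gives
\[
\|\mf{e}_\mu(t)\|\leq Mk_{\mu-1}(T-t)^{m+1-\mu},\quad0\leq t<T.
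\]
Hence $\mf{e}(T)=0$ for every large enough $T$, as required.

(b) We have $K_\mu>0$ for $\mu\leq m+1$, since otherwise $\kappa$ would vanish on $[0,1]$. Thus $\theta>0$. By the Leibniz rule,
\[
\theta d_i=\sum_{\nu=0}^{m+1}\binom{m+1}{\nu}\frac{\kappa^{(m+1-\nu)}(t/T_c)}{T_c^{m+1-\nu}}(s_i-\bar{s})^{(\nu)},
\]
so $\|\mf{d}\|_\infty\leq1$ on $[0,T_c]$. After $T_c$ we have $\sigma_i=s_i$, and $\|\mf{d}\|_\infty\leq L_{m+1}/\theta\leq1$ because $K_0\geq1$. The Leibniz rule also gives $\sigma_i^{(\mu)}(0)=0$ for $\mu\leq m$, so $\mf{e}(0)=0$. Since $\bar\sigma=\bar{s}$ on $[T_c,\infty)$, it remains to show that $\mf{e}\equiv0$.

For the gains \eqref{eq:ratios} this is already done: when $\mf{e}(0)=0$, the proof of (a) applies to every $T>0$. For arbitrary $1$-admissible gains, we show that any excursion from zero could be repeated forever.

With a constant input $\mf{c}\in\Hs$, $\|\mf{c}\|_\infty\leq1$, solutions of \eqref{eq:error} are eventually zero, so $\mf{c}\in k_mg_{m+1}(0)$. Therefore the zero function solves \eqref{eq:error} for every input bounded by $1$. Now choose $T>0$ such that our solution vanishes on $[T,\infty)$, and keep $(\mf{e},\mf{d})$ on $[0,T]$. On $[T,T+1]$, keep $\mf{e}=0$ and let $\mf{d}$ move linearly from $\mf{d}(T)$ to $\mf{d}(0)$. Extend both with period $T+1$. The values match at the junctions, so we obtain an input bounded by $1$ and a solution for it. This solution is periodic and, by admissibility, eventually zero. Hence it is identically zero, and so is $\mf{e}$. \hfill$\blacksquare$

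\subsection{Proof of Theorem \ref{th:observer}}
\label{ap:observer}

The labels satisfy Assumption \ref{as:signals} with bounds $1,0,\dots,0$, for which \eqref{eq:theta} equals $K_{m+1}/T_{\min}^{m+1}$. So $l_{i,0}=\N_{\mathsf{L}}/\N\geq1/\N_{\max}$ for $t\geq T_c$. The entries of $\mf{s}_i$ satisfy Assumption \ref{as:signals} with bounds $2L_\mu$. In case (ii), Theorem \ref{th:main}(b) applies to them directly. In case (i), its proof applies with the input bound $2$ in place of $1$. Either way, $\mf{y}_{i,\mu}=(\N_{\mathsf{L}}/\N)\bar{\mf{p}}^{(\mu)}$ for $t\geq T_c$, and dividing gives the claim. \hfill$\blacksquare$

\subsection{The observer needs a margin}
\label{ap:example}

Let $\mathcal{G}$ be a star with leaders $1,2,3$ as leaves and one follower, agent $4$, at the center. For $\mf{d}\in\Hs$,
\[
\ip{\mf{d}}{\mf{u}}=\textstyle\sum_{i=1}^3d_i(u_i-u_4)\leq\|\mf{d}\|_\infty\|D^T\mf{u}\|_1.
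\]
Take gains as in \eqref{eq:ratios}, with $M\geq80$ in \eqref{eq:MR}. If $\|\mf{d}\|_\infty\leq0.9k_m$, then $\ip{\mf{f}_m}{\mf{w}_0}\leq-\|\mf{w}_0\|/40$ and $\|\mf{f}_m\|\leq10$, so \eqref{eq:f} still holds. The bound on $\mf{d}$ was used nowhere else in proving Theorem \ref{th:main}(a), so these gains are $0.9k_m$-admissible. System \eqref{eq:error} is preserved by $(\mf{e},\mf{d},k_\mu)\mapsto(c\mf{e},c\mf{d},c^{\frac{\mu+1}{m+1}}k_\mu)$ for $c>0$. Hence there are $1$-admissible gains with $k_m=10/9$.

Use these gains and a monotone $\kappa$, so that $K_0=1$. Take $L_{m+1}=1$ and $L_0,\dots,L_m$ so small that \eqref{eq:theta} gives $\theta<9/8$. Let the leaders rest at the origin until $T_c$. Afterwards, let the $(m+1)$-th derivatives of their first coordinates move linearly to $1,-1,-1$ and stay there. Assumption \ref{as:motion} holds, but in that block eventually $d_1=5/(4\theta)>k_m$. Agent $1$ has a single neighbor, so the first entry of $\mf{e}_m$ grows at rate at least $d_1-k_m>0$. The label block is still exact, and therefore $\hat{\mf{p}}_{1,m}-\bar{\mf{p}}^{(m)}$ is unbounded.

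\end{document}
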